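# Outlier-robustness of Weighted Kalman Filtering through Posterior Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short and elementary proof of the robustness theorem of Duran-Martin et al. (2024) for the weighted observation likelihood filter. Their two conditions on the weighting function place every possible posterior density between the same two functions, and the Kullback–Leibler influence of an outlier is then bounded by a single finite integral. The argument treats the linear and extended filters together and needs no estimates of traces, determinants, eigenvalues, or Kalman gains. It also applies to nonlinear measurement functions and non-Gaussian priors. Finally, we show that the two conditions are necessary when the measurement matrix has full row rank.

## 1 Introduction

The Kalman filter (KF) and the extended Kalman filter (EKF) are standard tools for sequential inference in state-space models (SSMs). Both correct their estimate by a linear function of the latest residual, so one corrupted measurement can move the posterior arbitrarily far.

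Generalised Bayesian inference (Bissiri et al., 2016) offers a remedy, and has been used to build robust particle filters (Boustati et al., 2020; Reimann et al., 2026b) and robust Kalman-type filters (Duran-Martin et al., 2024; Reimann and Reich, 2026). In particular, the weighted observation likelihood filter (WoLF) of Duran-Martin et al. (2024) multiplies the log-likelihood by a data-dependent weight. Their Theorem 3.2 states that the influence of an outlier, measured in Kullback–Leibler (KL) divergence, is unbounded for the (E)KF and bounded for WoLF. Its proof splits the KL divergence between two Gaussians into three terms and controls each with matrix inequalities. Reimann et al. (2026a) give a short proof of a related result, but it concerns a different measure of influence and requires the weight to decay faster. Appendix A discusses these arguments and the earlier ideas on which ours builds.

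In this paper, we prove the theorem by bounding the posterior density itself. We show that it lies between two functions that do not depend on the current measurement, which we call *envelopes*.

This argument has several advantages: (i) it takes a few lines and uses only the Cauchy–Schwarz inequality and the decay of Gaussian tails, (ii) it covers the KF and the EKF at once, (iii) its bound is uniform in both the clean and the contaminated measurement, and (iv) it does not need the posterior to have a closed form.

Section 2 sets up the filters and the notion of robustness. Section 3 explains the argument and states the theorem, followed by two complements that its proof does not use. The complete proof of the theorem is Appendix B.1.

## 2 Background: Weighted filtering in SSMs

Consider an SSM with state $\theta_t\in\mathbb R^m$ and measurement $y_t\in\mathbb R^d$,

$$
\theta_t=f_t(\theta_{t-1})+\phi_t,\qquad y_t=h_t(\theta_t)+\varphi_t,
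$$

where the noises are modelled as centred Gaussians with covariances $Q_t$ and $R_t$. The theorem concerns one update step. We therefore fix $t$ and the past measurements $y_{1:t-1}$, and drop the time index. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.1 The Kalman filter and the extended Kalman filter

Both filters enter the update step with a Gaussian prior predictive density $\rho(\theta)=\mathcal N(\theta\mid\mu,\Sigma)$. Both model the measurement as $\mathcal N(y\mid\bar y(\theta),R)$, with the affine mean

$$
\bar y(\theta)=\hat y+H(\theta-\mu),\qquad \hat y=h(\mu). \tag{1}
$$

For the KF, $h(\theta)=H\theta$ and $\bar y=h$. For the EKF, $H$ is the Jacobian of $h$ at $\mu$. In either case, $\mu,\Sigma,H,R$, and $\hat y$ do not depend on the current measurement $y$. As in Duran-Martin et al. (2024), whose update inverts them, $\Sigma$ and $R$ are positive definite.

### 2.2 The weighted observation likelihood filter

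Given a weighting function $W$, write $w_y=W(y,\hat y)$. The WoLF posterior is obtained by raising the likelihood to the power $w_y^2$:

$$
q_y(\theta)\propto\rho(\theta)\exp\Big(-\tfrac12w_y^2\,\big\|R^{-1/2}(y-\bar y(\theta))\big\|^2\Big). \tag{2}
$$

Only $W^2$ appears, so we take $W\ge0$. The choice $W\equiv1$ gives the standard (E)KF.

With $x=\theta-\mu$, the logarithm of (2) is, up to a constant,

$$
-\tfrac12x^\top(\Sigma^{-1}+w_y^2H^\top R^{-1}H)\,x+w_y^2\,x^\top H^\top R^{-1}(y-\hat y).
$$

Hence $q_y=\mathcal N(\mu_y,\Sigma_y)$, where

$$
\Sigma_y^{-1}=\Sigma^{-1}+w_y^2H^\top R^{-1}H,\qquad
\mu_y=\mu+w_y^2\,\Sigma_yH^\top R^{-1}(y-\hat y). \tag{3}
$$

This identifies (2) with the posterior in Proposition 3.1 of Duran-Martin et al. (2024).

### 2.3 The posterior influence function

Suppose that $y$ is replaced by a contaminated value $y^c$. The *posterior influence function* (PIF) is

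$$
\operatorname{PIF}(y^c,y)=\operatorname{KL}(q_{y^c}\,\|\,q_y)=\int q_{y^c}\log\frac{q_{y^c}}{q_y}\;\ge0.
$$

The posterior is *outlier-robust* if $\sup_{y^c\in\mathbb R^d}\operatorname{PIF}(y^c,y)<\infty$.

## 3 The envelope argument

Let $u(\theta)=R^{-1/2}\bar y(\theta)$. The exponent in (2) equals

$$
w_y^2\,(R^{-1/2}y)^\top u\;-\;\tfrac12w_y^2\,\|u\|^2\;-\;\tfrac12w_y^2\,\|R^{-1/2}y\|^2. \tag{4}
$$

The last term may be unbounded in $y$, but it does not involve $\theta$ and cancels on normalising. The measurement therefore reaches the posterior only through $w_y^2$ and $w_y^2y$. When these two quantities are bounded, all the densities $q_y$ share a lower envelope $q_-$ and an upper envelope $q_+$, and the PIF is at most $\int q_+\log(q_+/q_-)$.

### 3.1 Linear and linearised measurement models

The following is Theorem 3.2 of Duran-Martin et al. (2024), with the bound made uniform in $y$.

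**Theorem 3.1.** *Consider either the linear Gaussian model or the EKF linearisation of Section 2.1.*

*(a) If $H\ne0$, the standard posterior ($W\equiv1$) satisfies $\sup_{y^c}\operatorname{PIF}(y^c,y)=\infty$ for every $y$, so it is not outlier-robust.*

*(b) If the weighting function satisfies*

$$
\sup_{y\in\mathbb R^d}W(y,\hat y)<\infty\qquad\text{and}\qquad\sup_{y\in\mathbb R^d}W(y,\hat y)^2\,\|y\|<\infty, \tag{5}
$$

*then $\sup_{y,\,y^c}\operatorname{PIF}(y^c,y)<\infty$, so the WoLF posterior is outlier-robust.*

See Appendix B.1 for the proof. Part (b) allows $H$ to have any rank, and allows $W$ to vanish or be discontinuous. Since the supremum runs over both measurements, it bounds the KL divergence in both directions.

We have made explicit two conventions without which the original statement would fail.

- Part (a) needs $H\ne0$, because $H=0$ gives $q_y=\rho$ for all $y$.
- If $W$ may be negative, the first condition in (5) must be read as a bound on $|W|$, which is how the original proof uses it. For example, take $m=d=1$, $H=R=\Sigma=1$, $w_0=0$, and $w_y=-|y|^{-1/2}$ for $y\ne0$. Then (5) holds literally, but the variance of $q_{y^c}$ tends to zero as $y^c\to0$, and the PIF diverges.

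### 3.2 Nonlinear measurement models

The proof of (b) uses the Gaussian prior and the affine mean only to check that one integral is finite. It therefore gives the following at no extra cost (see Appendix B.2).

**Proposition 3.2.** *In (2), let $\rho$ be any probability distribution and $\bar y$ any measurable function such that $\mathbb E_\rho[e^{s\|\bar y(\theta)\|}]<\infty$ for all $s>0$. If (5) holds, then $\sup_{y,\,y^c}\operatorname{PIF}(y^c,y)<\infty$.*

For instance, this covers a possibly singular Gaussian prior combined with a Lipschitz measurement function that has not been linearised.

### 3.3 The choice of weighting function

Since $\|y\|\le\|y-\hat y\|+\|\hat y\|$, condition (5) holds whenever $W$ and $W^2\|y-\hat y\|$ are bounded. Let $r$ be the Euclidean or Mahalanobis norm of $y-\hat y$, and let $c>0$. The weights proposed by Duran-Martin et al. (2024) are $W^2=(1+r^2/c^2)^{-1}$ and $W=\mathbf 1\{r^2\le c\}$. They satisfy $W^2r\le c/2$ and $W^2r\le\sqrt c$, respectively.

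The Huber-type weight $W^2=\min\{1,c/r\}$ also satisfies (5). For this weight the last term of (4) is unbounded, so discarding that term is what lets the argument reach the whole class (5).

The next result identifies all robust weights (see Appendix B.3).

**Proposition 3.3.** *In the setting of Section 2 with $H\neq0$, the WoLF posterior is outlier-robust if and only if*

$$
\sup_yw_y<\infty\qquad\text{and}\qquad\sup_yw_y^2\,\|H^\top R^{-1}y\|<\infty. \tag{6}
$$

*In particular, if $H$ has rank $d$, then (5) is necessary and sufficient.*

## 4 Conclusion

We showed that the robustness of WoLF follows from a two-sided pointwise bound on its posterior density. The bound comes directly from the definition of the posterior, and the two conditions on the weight control its two measurement-dependent coefficients.

The argument has limitations: (i) like the original theorem, it concerns a single update with the past held fixed, (ii) its constant is crude and is not intended for tuning the weight, and (iii) it says nothing about outliers in the state process.

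## Impact statement

This work simplifies the proof of an existing guarantee and introduces no new algorithm. We foresee no direct societal consequences.

---

# Supplementary Materials

Appendix A compares our argument with earlier ones. Appendix B proves Theorem 3.1 and Propositions 3.2 and 3.3, in that order.

## A Background on existing proofs and related methods

**Proofs through the Gaussian KL formula.** Duran-Martin et al. (2024, Appendix C.2) follow the approach of Altamirano et al. (2024) for Gaussian processes. They prove four lemmas, one for each of the standard and weighted versions of the KF and the EKF. For the weighted filter, they bound a trace term, a Mahalanobis term, and a log-determinant term separately. This involves ten auxiliary constants, eigenvalue bounds for products with the gain, and the inequalities $\operatorname{Tr}(AB)\le\operatorname{Tr}A\operatorname{Tr}B$ and $\det(A+B)\ge\det A+\det B$ for positive semidefinite matrices. The result is restated in Duran-Martin (2025) and applied in Yiu et al. (2026). We know of no earlier proof of it by a different route.

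Our proof of part (b) uses none of these ingredients, nor the update equations (3). Our proof of part (a) keeps their mean-shift computation, but replaces their positive-definiteness argument with the choice of one direction. These changes also settle two details of the original proof. Its Lemma C.1 treats the $m\times d$ gain as invertible, whereas we need only that it is nonzero. Its Lemma C.2 expands the KL divergence in the order opposite to the definition of the PIF, whereas we bound both orders.

**Proofs for the infinitesimal PIF.** Matsubara et al. (2022) and Altamirano et al. (2023) measure influence by the derivative of the posterior density with respect to the proportion of contamination. They bound it using a function of $\theta$ that dominates the effect of any contaminating point on the loss. Reimann and Reich (2026) and Reimann et al. (2026a) apply this criterion, and the latter treat weighted likelihoods with nonlinear measurement functions and general priors.

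Corollary 3.2 of Reimann et al. (2026a) is the closest recent result, and it expands the square as in (4). However, it keeps the last term and assumes that $W^2\|y\|^2$ is bounded, which excludes weights such as the Huber-type one. It does not address the KL divergence.

**Bounds on the numerator and the normalising constant.** The devices in our proof are classical. Hooker and Vidyashankar (2014) bound the numerator and the denominator of a generalised posterior on both sides when the loss is bounded. Dominating the likelihood, bounding the normalising constant from below, and shifting the loss by a term free of $\theta$ are standard in the stability theory of Bayesian inverse problems (Stuart, 2010). Latz (2020) and Sprungk (2020) develop that theory for the KL divergence. Our contribution is the observation that, under exactly the conditions (5), these devices give envelopes valid for all $y\in\mathbb R^d$, and that the envelopes alone prove robustness.

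## B Proofs of theoretical results

### B.1 Proof of Theorem 3.1

*Proof of (a).* When $W\equiv1$, the covariance $S=\Sigma_y$ in (3) does not depend on $y$. Thus $q_{y^c}$ is the translate of $q_y$ by $v=K(y^c-y)$, where $K=SH^\top R^{-1}\neq0$, and

$$
\operatorname{PIF}(y^c,y)=\mathbb E_{q_{y^c}}\!\left[v^\top S^{-1}(\theta-\mu_y)-\tfrac12v^\top S^{-1}v\right]=\tfrac12v^\top S^{-1}v.
$$

Choose $e$ with $Ke\ne0$. Along $y^c=y+se$, the PIF is a positive multiple of $s^2$. $\square$

*Proof of (b).* Let $u=R^{-1/2}\bar y(\theta)$, $a_y=\tfrac12w_y^2$, and $b_y=w_y^2R^{-1/2}y$. Expanding the square in (2) and dropping the factor free of $\theta$ gives

$$
q_y=\frac{g_y}{\int g_y},\qquad g_y=\rho\,\exp\big(b_y^\top u-a_y\|u\|^2\big).
$$

By (5), there is a constant $C$ with $0\le a_y\le C$ and $\|b_y\|\le C$ for all $y$. By Cauchy–Schwarz,

$$
g_-:=\rho\,e^{-C\|u\|-C\|u\|^2}\;\le\;g_y\;\le\;\rho\,e^{C\|u\|}=:g_+.
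$$

Here $g_->0$, and $(1+\|u\|^2)\,g_+$ is integrable because $\rho$ is Gaussian and $u$ is affine in $\theta$. Normalising gives, for all $y$,

$$
q_-:=\frac{g_-}{\int g_+}\;\le\;q_y\;\le\;\frac{g_+}{\int g_-}=:q_+.
$$

Since $\log(q_+/q_-)\ge0$, it follows that

$$
\operatorname{PIF}(y^c,y)=\int q_{y^c}\log\frac{q_{y^c}}{q_y}\;\le\;\int q_+\log\frac{q_+}{q_-}.
$$

The right-hand side involves neither $y$ nor $y^c$. It is finite because $\log(q_+/q_-)=\text{const}+2C\|u\|+C\|u\|^2$. $\square$

### B.2 Proof of Proposition 3.2

*Proof.* Repeat the proof of Theorem 3.1(b) with densities taken relative to $\rho$. That is, omit the factor $\rho$ from $g_y$ and $g_\pm$, and integrate against $\rho(\mathrm d\theta)$. The only property of $\rho$ and $u$ used there was

$$
\mathbb E_\rho\big[(1+\|u\|^2)\,e^{C\|u\|}\big]<\infty.
$$

This follows from the hypothesis, since $1+\|u\|^2\le2e^{\|u\|}$ and $\|u\|$ is at most a constant multiple of $\|\bar y\|$. $\square$

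### B.3 Proof of Proposition 3.3

*Proof.* Suppose that (6) holds. By (1), $b_y^\top u$ differs from $(w_y^2H^\top R^{-1}y)^\top\theta$ by a term free of $\theta$, which we also drop. For a large enough $C$, the proof of Theorem 3.1(b) then applies with

$$
g_-=\rho\,e^{-C\|\theta\|-C\|u\|^2},\qquad g_+=\rho\,e^{C\|\theta\|}.
$$

Conversely, fix $y$ and suppose that $\operatorname{PIF}(\cdot,y)$ is bounded. Let $\lambda_1,\dots,\lambda_m>0$ be the eigenvalues of $\Sigma_y^{-1/2}\Sigma_{y^c}\Sigma_y^{-1/2}$. The standard formula for the KL divergence between Gaussians reads

$$
2\operatorname{PIF}(y^c,y)=\sum_{i=1}^m(\lambda_i-1-\log\lambda_i)+\big\|\Sigma_y^{-1/2}(\mu_{y^c}-\mu_y)\big\|^2.
$$

Every term is nonnegative, so every term is bounded in $y^c$. Hence $\mu_{y^c}$ is bounded and the $\lambda_i$ stay away from zero, which makes $\Sigma_{y^c}^{-1}$ bounded. By (3), both

$$
w_{y^c}^2\,H^\top R^{-1}H=\Sigma_{y^c}^{-1}-\Sigma^{-1}
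\qquad\text{and}\qquad
w_{y^c}^2\,H^\top R^{-1}(y^c-\hat y)=\Sigma_{y^c}^{-1}(\mu_{y^c}-\mu)
$$

are then bounded. Since $H^\top R^{-1}H\ne0$, the first identity shows that $w_{y^c}$ is bounded. The second then gives the other condition in (6).

Finally, if $H$ has rank $d$, then $H^\top R^{-1}$ is injective. So $\|H^\top R^{-1}y\|$ and $\|y\|$ are equivalent norms, and (6) is equivalent to (5). $\square$
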